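\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\def\X{{\bf X}}\def\R{{\mathbb R}}\def\B{{\mathbb B}}
\def\C{{\mathcal C}}\def\M{{\mathcal M}}\def\U{{\mathcal U}}\def\V{{\mathcal V}}
\def\Hm{{\mathcal H}}\def\BU{{\mathscr B}}\def\cS{{\mathcal S}}
\def\ox{{\bar x}}\def\ov{{\bar v}}\def\op{{\bar p}}
\def\la{\langle}\def\ra{\rangle}\def\sub{\partial}\def\ve{\varepsilon}
\def\d{{\rm d}}\def\ri{{\rm ri}\,}\def\gph{{\rm gph}\,}\def\dom{{\rm dom}\,}
\def\rge{{\rm rge}\,}\def\para{{\rm par}\,}\def\aff{{\rm aff}\,}
\def\inte{{\rm int}\,}\def\conv{{\rm conv}\,}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
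\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf STRICT TWICE EPI-DIFFERENTIABILITY\\ BEYOND $\C^2$-PARTIAL SMOOTHNESS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Hang and Sarabi proved that a prox-regular $\C^2$-partly smooth function is strictly twice epi-differentiable for subgradients in the relative interior of its subdifferential. We replace this sufficient condition with a necessary and sufficient one, valid for every prox-regular function and every subgradient. Strict twice epi-differentiability is equivalent to the same property of finitely many sub-Lagrangians, whose number of variables is the least Hausdorff dimension of an identifiable set. Under a first-order condition that does not require strict complementarity, one sub-Lagrangian suffices, and it determines the strict graphical derivative and the coderivative of the subgradient mapping. We then prove an exact converse of the theorem of Hang and Sarabi, in which the $\C^2$ manifold is part of the conclusion, and determine when their relative interior condition is necessary. Finally, we show that their formula for the second subderivative holds for every lower semicontinuous function at almost every point of each of its strata, with strict convergence along compact subsets that exhaust the stratum up to a null set.\\[1ex]
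{\bf Keywords.} Strict twice epi-differentiability, partial smoothness, prox-regularity, identifiable sets, $\U$-Lagrangian, Alexandrov's theorem.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 26B25, 90C31\par}

\section{Introduction}

This paper concerns the link between two second-order properties of a nonsmooth function. The first is the $\C^2$-partial smoothness of Lewis \cite{Lew02}, which asks the function to be smooth along a manifold and sharp across it. The second is the strict twice epi-differentiability of Poliquin and Rockafellar \cite{pr,pr2}. For prox-regular functions, it governs strict differentiability of the proximal mapping, and it makes metric regularity and strong metric regularity of the subgradient mapping equivalent \cite{Gfr24,HaS23}.

Hang and Sarabi connected the two properties in \cite[Theorem~3.10]{HaS24}; see \cite{DHM06} for an earlier result on the proximal mapping. Let $f$ be $\C^2$-partly smooth at $\ox$ relative to $\M=\Phi^{-1}(0)$, where $\Phi$ is a $\C^2$ submersion, and let $\widehat f$ be a $\C^2$ function equal to $f$ on $\M$. Suppose that $f$ is prox-regular and subdifferentially continuous at $\ox$ for some $\ov\in\ri\sub f(\ox)$. Their theorem says that $f$ is strictly twice epi-differentiable at $x$ for $v$ whenever $(x,v)\in\gph\sub f$ is near $(\ox,\ov)$, and that
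\begin{equation}\label{HS}
\d^2f(x,v)(w)=\nabla^2_{xx}L(x,\mu)(w,w)+\delta_{T_\M(x)}(w).
\end{equation}
Here $L(x,\mu)=\widehat f(x)+\la\mu,\Phi(x)\ra$, and $\mu$ solves $\nabla_xL(x,\mu)=v$.

Three limitations are noted in \cite{HaS24}. The description of $\gph\sub f$ behind the proof is known only for relative interior subgradients. The relative interior condition is only shown to be sufficient. The converse of the theorem fails. Exact criteria are available for nondegenerate polyhedral compositions \cite{HaS22} and decomposable functions \cite{HaS23,OuM23}. For general prox-regular functions, the criteria in \cite{Gfr24,pr2} express strict twice epi-differentiability through other derivatives taken on the whole space.

Our approach assumes no manifold. It is based on the smallest face of $\sub f(x)$ containing $v$. Let $k$ be the dimension of this face at $(\ox,\ov)$, let $m\le k$ be its least dimension at nearby pairs, and let $n$ be the dimension of the space. We obtain the following results.
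\begin{itemize}[itemsep=1pt,topsep=3pt]
\item For every prox-regular function and every subgradient, strict twice epi-differentiability is equivalent to the same property of $\binom km$ functions of $n-m$ variables (Theorem~\ref{main}). The number $n-m$ is the least dimension of an identifiable set, and the theorem fails with $m+1$ in place of $m$. When $m=k$, one function determines the second subderivative and the generalized derivatives of $\sub f$. In the setting of \cite{HaS24}, we have $m=k$ and that function is $\C^2$.
\item Partial smoothness together with the relative interior condition, in its form localized at $\ov$, is equivalent to strict twice epi-differentiability in a neighborhood together with one equality of dimensions (Theorem~\ref{converse}). For $\C^2$-partly smooth functions, the relative interior condition is not necessary for strict twice epi-differentiability, and we identify what it adds (Proposition~\ref{boundary} and Example~\ref{ex:ri}).
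\item For an arbitrary lower semicontinuous function, \eqref{HS} holds at almost every point of each stratum for all relative interior proximal subgradients, and the convergence is strict along large compact sets (Theorem~\ref{ae}).
\end{itemize}

Section~\ref{s2} fixes the notation and expresses second-order constructions through a convex conjugate. Sections~\ref{s3}, \ref{s4}, and \ref{s5} contain the three groups of results in the order listed.

\section{Background from Variational Analysis}\label{s2}

We work in an $n$-dimensional Euclidean space $\X$ and follow the terminology of \cite{rw}. Closed balls are written $\B_r(x)$, and $\B=\B_1(0)$. For a set $C$, the symbols $\para C$ and $C^\circ$ stand for the subspace parallel to $\aff C$ and for the cone $\{\eta\mid\la\eta,\xi\ra\le0\ \text{for all }\xi\in C\}$. The orthogonal projection onto a subspace $S$ is $P_S$, and $\Hm^s$ is the $s$-dimensional Hausdorff measure.

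The function $f:\X\to\R\cup\{\infty\}$ is always proper and lower semicontinuous (lsc). Its limiting, regular, and proximal subdifferentials are $\sub f$, $\widehat\sub f$, and $\sub_Pf$. Put
\[
\Delta_t^2f(x,v)(w)=\frac{f(x+tw)-f(x)-t\la v,w\ra}{t^2/2},\qquad
\d^2f(x,v)(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_t^2f(x,v)(w').
\]
One calls $f$ {\em strictly twice epi-differentiable} at $\ox$ for $\ov$ if $\Delta_t^2f(x,v)$ has an epi-limit as $t\searrow0$ and $(x,f(x),v)\to(\ox,f(\ox),\ov)$ with $v\in\sub f(x)$.

{\em Until the end of Section~\ref{s4}, $f$ is prox-regular at $\ox$ for $\ov\in\sub f(\ox)$.} That is, there are $\ve>0$ and $\rho\ge0$ such that
\begin{equation}\label{prox}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac\rho2\|x'-x\|^2\quad\text{for all }x'\in\B_\ve(\ox),\ (x,v)\in\Gamma,
\end{equation}
where
\[
\Gamma=\{(x,v)\in\gph\sub f\mid \|x-\ox\|<\ve,\ \|v-\ov\|<\ve,\ f(x)<f(\ox)+\ve\}.
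\]
All derivatives of $\sub f$ are computed from $\Gamma$. If $f$ is subdifferentially continuous at $\ox$ for $\ov$, then $\Gamma$ agrees with $\gph\sub f$ near $(\ox,\ov)$, and they are the usual ones. The graphical derivative $D(\sub f)(x,v)$ has the tangent cone $T_\Gamma(x,v)$ as its graph. The graph of the strict graphical derivative $\widetilde D(\sub f)(x,v)$ is the outer limit of $(\Gamma-(x',v'))/t$ as $t\searrow0$ and $(x',v')\to(x,v)$ in $\Gamma$. When this is a full limit, $\sub f$ is {\em strictly proto-differentiable} at $x$ for $v$. The coderivative is given by $D^*(\sub f)(x,v)(w)=\{\eta\mid(\eta,-w)\in N_\Gamma(x,v)\}$. Following \cite{DrL14}, a set $A$ is {\em identifiable} if $x\in A$ for all $(x,v)\in\Gamma$ near $(\ox,\ov)$.

We use the standard parametrization of $\Gamma$ from \cite{pr}, written in terms of a conjugate. Set
\[
\sigma=\rho+1,\qquad F=f+\tfrac\sigma2\|\cdot\|^2+\delta_{\B_\ve(\ox)},\qquad g=F^*,\qquad\op=\ov+\sigma\ox.
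\]
For $(x,v)\in\Gamma$ and $p=v+\sigma x$, inequality \eqref{prox} becomes
\begin{equation}\label{psi}
\psi_p(w):=F(x+w)-F(x)-\la p,w\ra\ge\tfrac12\|w\|^2\quad\text{for all }w\in\X.
\end{equation}
Thus $x$ is the only maximizer of $\la p,\cdot\ra-F$. Conversely, for any $p$ a maximizer $x$ exists, and it satisfies $\frac12\|x-\ox\|^2\le\psi_\op(x-\ox)\le\la p-\op,x-\ox\ra$. Hence $(x,f(x))\to(\ox,f(\ox))$ as $p\to\op$, and Fermat's rule gives $(x,p-\sigma x)\in\Gamma$ for all $p$ in an open ball $O$ around $\op$. Adding two instances of \eqref{psi} shows that $p\mapsto x$ is nonexpansive on $O$. Being a continuous selection of $\sub g$, this mapping is $\nabla g$. Therefore
\begin{equation}\label{param}
p\mapsto(x,v)=(\nabla g(p),\,p-\sigma\nabla g(p))
\end{equation}
is a homeomorphism of $O$ onto a neighborhood of $(\ox,\ov)$ in $\Gamma$, along which $f(x)$ is continuous. Below, $p$ and $(x,v)$ are always related by \eqref{param}, and so are $p_j$ and $(x_j,v_j)$.

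For $p\in O$ and $t>0$, define
\[
\psi_{p,t}(w)=t^{-2}\psi_p(tw),\qquad g_{p,t}(h)=t^{-2}\big(g(p+th)-g(p)-t\la\nabla g(p),h\ra\big),
\]
so that $g_{p,t}=\psi_{p,t}^*$. If $p_j\to p$ and $t_j\searrow0$, the Arzel\`a--Ascoli theorem yields a subsequence along which $g_{p_j,t_j}$ and its gradient converge uniformly on bounded sets. We call the limits {\em blow-ups} and denote their set by $\BU(p)$. Those obtained with $p_j\equiv p$ form the subset $\BU_0(p)$. Each blow-up $\gamma$ is a $\C^1$ convex function with $\gamma\ge\gamma(0)=0$, and we associate with it the set
\[
G_\gamma=\{(\nabla\gamma(h),\,h-\sigma\nabla\gamma(h))\mid h\in\X\}.
\]
Part (c) of the next lemma is due to Poliquin and Rockafellar \cite{pr2}; see also \cite{Gfr24}. We include a proof because individual blow-ups will be needed.

\begin{Lemma}[second-order objects via blow-ups]\label{dict}
The following hold for every $p\in O$.
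\begin{enumerate}
\item If $p_j\to p$, $t_j\searrow0$, and $g_{p_j,t_j}\to\gamma$, then $\Delta^2_{t_j}f(x_j,v_j)\xrightarrow{e}2\gamma^*-\sigma\|\cdot\|^2$ and $(\Gamma-(x_j,v_j))/t_j\to G_\gamma$.
\item We have $\d^2f(x,v)=\inf_{\gamma\in\BU_0(p)}(2\gamma^*-\sigma\|\cdot\|^2)$ and
\begin{gather*}
\gph D(\sub f)(x,v)=\bigcup_{\gamma\in\BU_0(p)}G_\gamma,\qquad
\gph\widetilde D(\sub f)(x,v)=\bigcup_{\gamma\in\BU(p)}G_\gamma,\\
N_\Gamma(x,v)=\bigcup_{\gamma\in\BU(p)}G_\gamma^\circ.
\end{gather*}
\item Strict twice epi-differentiability of $f$ at $x$ for $v$, strict proto-differentiability of $\sub f$ at $x$ for $v$, and strict differentiability of $\nabla g$ at $p$ are each equivalent to $\BU(p)$ being a singleton. In that case, the blow-up is $h\mapsto\frac12\la h,\nabla^2g(p)h\ra$, and $\dom\d^2f(x,v)=\rge\nabla^2g(p)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The convergence of the sets follows from \eqref{param} and the convergence of the gradients. On any bounded set, $2\psi_{p_j,t_j}=\Delta_{t_j}^2f(x_j,v_j)+\sigma\|\cdot\|^2$ for large $j$. It remains to show that $\psi_{p_j,t_j}\xrightarrow{e}\gamma^*$.

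If $w_j\to w$, the inequalities $\psi_{p_j,t_j}(w_j)\ge\la h,w_j\ra-g_{p_j,t_j}(h)$, $h\in\X$, give $\liminf_j\psi_{p_j,t_j}(w_j)\ge\gamma^*(w)$. For large $j$, equality holds in them at $w_j=\nabla g_{p_j,t_j}(h)$. So the upper epi-limit is at most $\gamma^*$ on $\rge\nabla\gamma=\dom\sub\gamma^*$. Every point of $\dom\gamma^*$ is a limit of points of this set along which the values of $\gamma^*$ converge to its value \cite[Corollary~8.10]{rw}. As the upper epi-limit is lsc, it is at most $\gamma^*$ everywhere.

(b) The first three formulas follow from (a) by passing to subsequences. Let $\eta=\lim_j\eta_j$, where $\eta_j$ is a regular normal to $\Gamma$ at $(x_j,v_j)\to(x,v)$. Choose $t_j\searrow0$ so that $\la\eta_j,\xi\ra\le\|\xi\|/j$ for all $\xi\in G_j:=(\Gamma-(x_j,v_j))/t_j$ with $\|\xi\|\le j$. A subsequence of $G_j$ converges to some $G_\gamma$, and $\eta\in G_\gamma^\circ$.

Conversely, let $G_j\to G_\gamma$ as in (a) and $\eta\in G_\gamma^\circ$. For large $j$, there is a point $\xi_j\in G_j$ nearest to $\eta$, and $\|\eta-\xi_j\|\le\|\eta\|$. Any cluster point $\xi$ of $\xi_j$ satisfies $\|\eta-\xi\|\le\|\eta\|$ and $\la\eta,\xi\ra\le0$, so $\xi_j\to0$. Since $\eta-\xi_j$ is a regular normal to $\Gamma$ at $(x_j,v_j)+t_j\xi_j$, we get $\eta\in N_\Gamma(x,v)$.

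(c) Each of $\gamma^*$ and $G_\gamma$ determines $\gamma$, so (a) gives the first two equivalences. If $\BU(p)=\{\gamma\}$, then $(\nabla g(p'+th)-\nabla g(p'))/t\to\nabla\gamma(h)$ as $p'\to p$ and $t\searrow0$, uniformly for bounded $h$. The choice $p'=p+th'$ shows that $\nabla\gamma$ is additive, hence linear. So it is the strict derivative of $\nabla g$ at $p$. The converse is immediate, and the formula for the domain follows from (b).
\end{proof}

\section{Strict Twice Epi-Differentiability of Prox-Regular Functions}\label{s3}

The goal of this section is a criterion for strict twice epi-differentiability that needs neither a manifold nor a relative interior condition. We first introduce the object that replaces the normal space to the manifold.

\begin{Definition}[face space]
For $(x,v)\in\Gamma$, let
\[
\V(x,v)=\{h\in\X\mid v+th\in\sub f(x)\ \text{whenever $|t|$ is small enough}\}.
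\]
We put $\V=\V(\ox,\ov)$, $\U=\V^\perp$, $k=\dim\V$, and
\[
m=\liminf_{(x,v)\to(\ox,\ov),\ (x,v)\in\Gamma}\dim\V(x,v).
\]
The pair $(\ox,\ov)$ itself is allowed in this limit, so that $m\le k$.
\end{Definition}

For $p\in O$ we also write $\V(p)$. The set
\[
C(p)=\{p'\in O\mid\nabla g(p')=\nabla g(p)\}=\{p'\in O\mid g_{p,1}(p'-p)=0\}
\]
is convex and closed in $O$, and it agrees with $\sub f(x)+\sigma x$ near $p$. Hence $\V(p)$ is a subspace. If $\sub f(x)$ is convex, $\V(x,v)$ is parallel to the smallest face of $\sub f(x)$ containing $v$.

The numbers $k$ and $m$ depend on first-order information only. The equality $m=k$ holds at a dense set of pairs of $\Gamma$ near $(\ox,\ov)$, since it holds wherever $\dim\V(x,v)$ has a local minimum. In standard models it holds at degenerate subgradients too.

\begin{Example}[decomposable functions]\label{ex:dec}
Let $f=\vartheta\circ\Psi$, where $\vartheta$ is the support function of a nonempty closed convex set $Q$, the mapping $\Psi$ is $\C^2$ with $\Psi(\ox)=0$, and $\para Q\cap\ker\nabla\Psi(\ox)^*=\{0\}$. This is the class studied in \cite[Section~5]{HaS23}. For $x\in\dom f$ near $\ox$, the operator $\nabla\Psi(x)^*$ is injective on $\aff Q$. By the chain rule, it maps the face $\sub\vartheta(\Psi(x))$ of $Q$ onto $\sub f(x)$. Thus $\dim\V(x,v)$ is the dimension of the smallest face of $Q$ containing the unique multiplier associated with $(x,v)$, and this multiplier depends continuously on $(x,v)$.

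The dimension of the smallest face is an lsc function on a polyhedron. The same is true on the cone of positive semidefinite matrices and on its section of unit trace, where the dimension increases with the rank. For all these sets $Q$, we have $m=k$ for {\em every} $\ov\in\sub f(\ox)$.
\end{Example}

A lower bound on the dimension of the faces turns out to give a lower bound on their size.

\begin{Lemma}[discs of uniform radius]\label{disc}
There are $r>0$ and an open neighborhood $O'\subset O$ of $\op$ such that each $p\in O'$ admits an $m$-dimensional subspace $E(p)$ with $p+(E(p)\cap r\B)\subset C(p)$. These subspaces satisfy
\begin{equation}\label{sharp}
r\|P_{E(p)}w\|\le\psi_p(w)\quad\text{for all }w\in\X.
\end{equation}
If $p_j\to p\in O'$ and $E(p_j)\to E$, then $E\subset\V(p)$.
\end{Lemma}

\begin{proof}
Choose $R>0$ so that $\B_{2R}(\op)\subset O$ and $\dim\V(\cdot)\ge m$ on this ball, and let $O'=\inte\B_R(\op)$. Fix $p\in O'$ and a subspace $W$ with $\dim W>n-m$. The set $Q=(C(p)-p)\cap W\cap R\B$ is compact, convex, and contains $0$. A point $h\in Q$ with $\|h\|<R$ is not extreme in $Q$, because $\V(p+h)\cap W\ne\{0\}$. By the theorems of Minkowski and Carath\'eodory, $0$ is a convex combination $\sum_{i=0}^n\alpha_ih_i$ of points of $Q$ of norm $R$. We may assume that $\alpha_0\ge1/(n+1)$. Both $\alpha_0h_0$ and $-\alpha_0h_0=\sum_{i\ge1}\alpha_ih_i$ lie in $Q$. Thus $W$ contains a unit vector $e$ with $p\pm\frac R{n+1}e\in C(p)$.

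Apply this $m$ times, taking for $W$ the orthogonal complement of the vectors already found. We obtain $m$ orthonormal vectors. By convexity, their span $E(p)$ has the first required property with $r=R/(n+1)^2$. For $e\in E(p)\cap r\B$, we have $\psi_p-\la e,\cdot\ra=\psi_{p+e}\ge0$, which is \eqref{sharp}. The last assertion follows from the continuity of $\nabla g$.
\end{proof}

The next result gives the geometric meaning of $m$. The tilting argument in the second half of its proof is familiar from the Monge--Amp\`ere equation; cf.\ \cite{Caf90}.

\begin{Proposition}[dimension of identifiable sets]\label{dim}
Some identifiable set has finite $\Hm^{n-m}$-measure, and every identifiable set has positive $\Hm^{n-m}$-measure.
\end{Proposition}

\begin{proof}
A set is identifiable if and only if it contains the image of a neighborhood of $\op$ under $\nabla g$. Let $p,p'\in O'\cap\B_{r/8}(\op)$ and $w=\nabla g(p')-\nabla g(p)$. By \eqref{sharp},
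\[
r\|P_{E(p)}w\|\le\psi_p(w)+\psi_{p'}(-w)=\la p'-p,w\ra\le\tfrac r4\|w\|.
\]
Split $O'\cap\B_{r/8}(\op)$ into finitely many classes, on each of which $\|P_{E(p)}-P_E\|\le\frac14$ for a fixed $m$-dimensional subspace $E$. Within one class we have $\|P_Ew\|\le\frac12\|w\|$. So its image under $\nabla g$ is a Lipschitz graph over a bounded subset of $E^\perp$. This proves the first assertion.

Let $A$ be identifiable. Since $\ox\in A$, we may assume that $m<n$. Pick $p$ and $\delta>0$ with $\dim\V(p)=m$, $\B_\delta(p)\subset O$, and $\nabla g(\B_\delta(p))\subset A$. Let $W=\V(p)^\perp$, and let $Z$ be the zero set of $g_{p,1}$ on the sphere of radius $\delta$ in $W$. As $0$ is an extreme point of $(C(p)-p)\cap W$, it does not lie in the compact set $\conv Z$. Hence some $e\in W$ satisfies $\la e,h\ra>0$ for all $h\in Z$.

Since $g_{p,1}\ge0$, the function $g_{p,1}+\la se,\cdot\ra$ is positive on the sphere for some small $s>0$. So is $g_{p,1}+\la e',\cdot\ra$ for all $e'\in W$ near $se$. The latter function vanishes at $0$, and therefore attains its minimum over $W\cap\delta\B$ at a point $h$ with $\|h\|<\delta$. At that point $P_W(\nabla g(p+h)-\nabla g(p))=-e'$. Thus $P_WA$ has nonempty interior in $W$, and $\Hm^{n-m}(A)>0$.
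\end{proof}

The key step is that the base point of a blow-up can be moved within its disc, even over distances much larger than the scale $t_j$.

\begin{Lemma}[sliding of base points]\label{slide}
Suppose that $p_j\to p\in O'$, $t_j\searrow0$, $g_{p_j,t_j}\to\gamma$, and $E(p_j)\to E$.
\begin{enumerate}
\item The function $\gamma$ is invariant under translations by $E$. Likewise, each $\gamma_0\in\BU_0(p)$ is invariant under translations by $\V(p)$.
\item If $e_j\in E(p_j)$ and $e_j\to0$, then $g_{p_j+e_j,t_j}\to\gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $g_{p_j,t_j}$ vanishes on $E(p_j)\cap(r/t_j)\B$, the limit $\gamma$ vanishes on $E$. Similarly, $\gamma_0$ vanishes on $\V(p)$. A finite convex function that is constant on a line is constant on all parallel lines, and (a) follows.

For (b), put $s_j=\|e_j\|/r$ and take $j$ so large that $s_j<1$. We have $\psi_{p_j+e_j}=\psi_{p_j}-\la e_j,\cdot\ra$. So \eqref{sharp} gives
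\[
(1-s_j)\psi_{p_j}\le\psi_{p_j+e_j}\le(1+s_j)\psi_{p_j}.
\]
These inequalities are preserved by the rescaling with $t_j$. Passing to conjugates, we get
\[
(1+s_j)\,g_{p_j,t_j}\Big(\frac h{1+s_j}\Big)\le g_{p_j+e_j,t_j}(h)\le(1-s_j)\,g_{p_j,t_j}\Big(\frac h{1-s_j}\Big).
\]
Both bounds tend to $\gamma(h)$, uniformly for bounded $h$.
\end{proof}

For a subspace $S\subset\X$ and a pair $(x,v)$ with parameter $p\in O$, define the {\em sub-Lagrangian} $\ell_S^{x,v}$ on $S^\perp$ by
\[
\ell_S^{x,v}(u)=\inf\big\{f(x+u+z)-f(x)-\la v,u+z\ra+\tfrac\sigma2\|z\|^2\ \big|\ z\in S,\ x+u+z\in\B_\ve(\ox)\big\}.
\]
For $S=\para\sub f(x)$, this is essentially the quadratic sub-Lagrangian of Hare and Poliquin \cite{HaP01}, which extends the $\U$-Lagrangian of \cite{LOS00}.

\begin{Lemma}[blow-ups of sub-Lagrangians]\label{subL}
The function $\ell_S^{x,v}$ is proper, lsc, and prox-regular at $0$ for $0$ with the constant $\rho$. The blow-ups associated with it at $(0,0)$ are the restrictions to $S^\perp$ of the limits of $g_{p_j,t_j}$ with $t_j\searrow0$, $p_j\to p$, and $p_j\in p+S^\perp$. Those with a fixed base point correspond to $p_j\equiv p$.
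\end{Lemma}

\begin{proof}
Let $\pi=\ell_S^{x,v}+\frac\sigma2\|\cdot\|^2$, so that $\pi(u)=\min_{z\in S}\psi_p(u+z)$. Since $\psi_p$ is lsc with bounded domain, $\pi$ is lsc. Moreover, $\pi(0)=0$ and $\pi\ge\frac12\|\cdot\|^2$.

Take $q\in\sub\pi(u)$ with $u$, $q$, and $\pi(u)$ small. By the rule for subgradients of a marginal function \cite[Theorem~10.13]{rw}, we have $q\in\sub\psi_p(u+z)$ for some minimizer $z$. Put $x'=x+u+z$. Since $\frac12\|u+z\|^2\le\psi_p(u+z)=\pi(u)$, the pair $(x',f(x'))$ is close to $(x,f(x))$. Hence $(x',p+q-\sigma x')\in\Gamma$. Writing \eqref{psi} for this pair and minimizing along $S$, we find
\[
\pi(u')\ge\pi(u)+\la q,u'-u\ra+\tfrac12\|u'-u\|^2\quad\text{for all }u'\in S^\perp.
\]
This is \eqref{prox} for $\ell_S^{x,v}$.

Because $\pi\ge\frac12\|\cdot\|^2$, restricting $\pi$ to a ball around $0$ does not change $\pi^*$ near $0$. So the counterpart of $g$ for $\ell_S^{x,v}$ agrees near $0$ with $\pi^*=g_{p,1}|_{S^\perp}$. The rescaling of this function at $q\in S^\perp$ with scale $t$ is $g_{p+q,t}|_{S^\perp}$, which gives the description of the blow-ups.
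\end{proof}

We can now prove the main result. Fix an orthonormal basis of $\V$, and let $\cS$ be the family of the $\binom km$ subspaces spanned by $m$ of its vectors.

\begin{Theorem}[characterization of strict twice epi-differentiability]\label{main}
Let $f$ be prox-regular at $\ox$ for an arbitrary $\ov\in\sub f(\ox)$. For all $(x,v)\in\Gamma$ close enough to $(\ox,\ov)$, the following are equivalent:
\begin{enumerate}
\item $f$ is strictly twice epi-differentiable at $x$ for $v$;
\item $\sub f$ is strictly proto-differentiable at $x$ for $v$;
\item for each $S\in\cS$, the function $\ell_S^{x,v}$ of $n-m$ variables is strictly twice epi-differentiable at $0$ for $0$.
\end{enumerate}
Suppose now that $m=k$, so that $\cS=\{\V\}$, and put $\ell=\ell_\V^{\ox,\ov}$. Then, whether or not {\rm(a)--(c)} hold,
\begin{equation}\label{red1}
\d^2f(\ox,\ov)(w)=\begin{cases}\d^2\ell(0,0)(w)&\text{if }w\in\U,\\ \infty&\text{otherwise,}\end{cases}
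\end{equation}
and, for each $\mathscr D\in\{D,\widetilde D,D^*\}$,
\begin{equation}\label{red2}
\mathscr D(\sub f)(\ox,\ov)(w)=\begin{cases}\mathscr D(\sub\ell)(0,0)(w)+\V&\text{if }w\in\U,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
\end{Theorem}

\begin{proof}
Let $\Omega$ be the set of $m$-dimensional subspaces $E$ such that $E\oplus S^\perp=\X$ for some $S\in\cS$. It is open in the Grassmannian. It contains the compact set of all $m$-dimensional subspaces of $\V$, because a $k\times m$ matrix of rank $m$ has a nonsingular $m\times m$ submatrix. By Lemma~\ref{disc}, all cluster points of $E(p)$ as $p\to\op$ are subspaces of $\V$. After shrinking $O'$, we may thus assume that all $E(p)$, $p\in O'$, lie in one compact subset of $\Omega$.

Fix $p\in O'$. Lemma~\ref{dict}(c) shows that (a) and (b) are equivalent to $\BU(p)$ being a singleton. In that case (c) follows from Lemma~\ref{subL} and from Lemma~\ref{dict}(c) applied to $\ell_S^{x,v}$.

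Assume (c). Fix $\gamma_0\in\BU_0(p)$, and let $\gamma=\lim_jg_{p_j,t_j}$ be any element of $\BU(p)$. Along a subsequence, $E(p_j)$ converges to some $E\in\Omega$, and $E\subset\V(p)$. Choose $S\in\cS$ with $E\oplus S^\perp=\X$. For large $j$ we also have $E(p_j)\oplus S^\perp=\X$, and the projections associated with these decompositions are uniformly bounded. Hence there are vectors $e_j$ with
\[
e_j\in E(p_j),\qquad p_j+e_j\in p+S^\perp,\qquad e_j\to0.
\]
Lemma~\ref{slide}(b) gives $g_{p_j+e_j,t_j}\to\gamma$. By Lemma~\ref{subL}, both $\gamma|_{S^\perp}$ and $\gamma_0|_{S^\perp}$ are blow-ups associated with $\ell_S^{x,v}$. They coincide by (c). By Lemma~\ref{slide}(a), both $\gamma$ and $\gamma_0$ are invariant under translations by $E$. Since $E+S^\perp=\X$, we conclude that $\gamma=\gamma_0$. This proves (a).

Now let $m=k$ and $p=\op$. In the construction above, we must have $E=S=\V$. Without using (c), it shows that each $\gamma\in\BU(\op)$ has the form $\beta\circ P_\U$, where $\beta$ is a blow-up associated with $\ell$. By Lemma~\ref{subL}, every such $\beta$ occurs, and blow-ups with a fixed base point correspond to each other. For $\gamma=\beta\circ P_\U$, the conjugate $\gamma^*$ equals $\beta^*$ on $\U$ and $\infty$ elsewhere. Moreover,
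\[
G_\gamma=G_\beta+(\{0\}\times\V),\qquad G_\gamma^\circ=G_\beta^\circ+(\V\times\{0\}),
\]
where $G_\beta$ and its polar are taken in $\U\times\U$. Applying Lemma~\ref{dict}(b) to $f$ and to $\ell$ yields \eqref{red1} and \eqref{red2}.
\end{proof}

Second-order properties of the $\U$-Lagrangian at relative interior subgradients were studied in \cite{ELL19,HaP01,LOS00,MiS04} and, for partly smooth functions, in \cite{Liu26}. Formula \eqref{red1} and the case $\mathscr D=D$ of \eqref{red2} involve a fixed base point and are in the spirit of those works. The new content of Theorem~\ref{main} lies in the assertions with a moving base point: the implication from (c) to (a), and the formulas for $\widetilde D$ and $D^*$. These formulas extend those in \cite[Section~5]{LeZ13} and \cite[Corollary~3.15]{HaS24}, and they cover all the degenerate subgradients in Example~\ref{ex:dec}.

If $m=0$, condition (c) is merely a restatement of (a). By Proposition~\ref{dim}, this happens only when every identifiable set has positive volume. For each value of $m$, the theorem becomes false if $m$ is replaced with $m+1$.

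\begin{Example}[sharpness of the number of variables]
Consider the convex function $f(y,z,s)=\max\{|z|,y^2\}+\|s\|_1$ on $\R\times\R\times\R^i$, with $\ox=\ov=0$. Then $\sub f(0)=\{0\}\times[-1,1]^{i+1}$, so $k=i+1$. All nearby pairs have $s=0$ and face spaces of dimension at least $i$. The dimension equals $i$ at $x=(y,0,0)$, $v=(2y,0,0)$ with $y>0$. Thus $m=i$. The sub-Lagrangian along the $(m+1)$-dimensional space $\V$ equals $y^2$ near $0$, which is smooth.

Nevertheless, $f$ is not strictly twice epi-differentiable at $0$ for $0$. For the pairs above, $t=y^3<1$, and $w=(0,1,0)$, we have $\Delta_t^2f(x,v)(w)=0$, whereas $\d^2f(0,0)(w)=\infty$.
\end{Example}

We turn to partly smooth functions. In the sense of \cite{HaS24,Lew02,LeZ13}, $f$ is $\C^2$-partly smooth at $\ox$ relative to a $\C^2$ manifold $\M\ni\ox$ if four conditions hold: $f|_\M$ is $\C^2$ near $\ox$; $f$ is subdifferentially regular with $\sub f(x)\neq\emptyset$ at all nearby $x\in\M$; $\para\sub f(\ox)=N_\M(\ox)$; and $\sub f|_\M$ is continuous at $\ox$. Some of these conditions involve subgradients far from $\ov$. The following notion retains only what happens near $(\ox,\ov)$.

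\begin{Definition}[active manifold]
A $\C^s$ manifold $\M\ni\ox$, $s\ge1$, is a {\em $\C^s$ active manifold} at $(\ox,\ov)$ if $f$ agrees on $\M$ near $\ox$ with a $\C^s$ function $\widehat f$, and $\Gamma$ agrees with $\gph(\nabla\widehat f+N_\M)$ near $(\ox,\ov)$.
\end{Definition}

Under the hypotheses of the theorem of Hang and Sarabi, $\M$ is a $\C^2$ active manifold by \cite[Corollary~5.2]{LeZ13}. For subdifferentially continuous $f$, having a $\C^2$ active manifold is in fact equivalent to $\C^2$-partial smoothness localized at $\ov$ together with $\ov\in\ri\widehat\sub f(\ox)$; see \cite{DrL14} and \cite[Theorem~5.5]{LeL18}. So the next corollary contains \cite[Theorem~3.10]{HaS24}, and it turns that theorem into an equivalence for $\C^1$ data.

\begin{Corollary}[$\C^1$ active manifolds]\label{C1}
Let $\M$ be a $\C^1$ active manifold at $(\ox,\ov)$. Then $m=k$ and $\U=T_\M(\ox)$. Write $\M$ near $\ox$ as the set of points $\ox+u+\phi(u)$ with $u\in\U$ small and $\phi(u)\in\V$, and put
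\[
\lambda(u)=f(\ox+u+\phi(u))-f(\ox)-\la\ov,u+\phi(u)\ra.
\]
Then $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$ if and only if $\lambda$ is so at $0$ for $0$, and \eqref{red1} holds with $\lambda$ in place of $\ell$.

If $\M$ is a $\C^2$ active manifold, then {\rm(a)} and {\rm(b)} of Theorem~{\rm\ref{main}} and \eqref{HS} hold at all $(x,v)\in\Gamma$ near $(\ox,\ov)$. Moreover, $D(\sub f)(x,v)(w)$ equals $\nabla_{xx}^2L(x,\mu)w+N_\M(x)$ for $w\in T_\M(x)$ and is empty otherwise.
\end{Corollary}

\begin{proof}
We have $\V(x,v)=N_\M(x)$ near $(\ox,\ov)$, which gives the first assertion. Thus $\phi$ is $\C^1$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. Put
\[
\theta(u)=\psi_\op(u+\phi(u))=\lambda(u)+\tfrac\sigma2\|u\|^2+\tfrac\sigma2\|\phi(u)\|^2.
\]
For $x=\ox+u+\phi(u)$, the chain rule shows that $v\in\nabla\widehat f(x)+N_\M(x)$ if and only if
\begin{equation}\label{coord}
v+\sigma x=\op+\nabla\theta(u)+a-\nabla\phi(u)^*a\quad\text{for some }a\in\V.
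\end{equation}
In particular, $\nabla\theta(0)=0$, and there is $\delta>0$ such that the pairs given by \eqref{coord} with $\|u\|,\|a\|\le\delta$ lie in $\Gamma$. For $a=0$, inequality \eqref{psi} shows that $\phi(u)$ minimizes $\psi_\op(u+\cdot)$ over $\V$. Hence $\ell=\lambda+\frac\sigma2\|\phi\|^2$ near $0$.

For a $\C^1$ mapping $\chi$, write $R_\chi=\chi(u')-\chi(u)-\nabla\chi(u)(u'-u)$. Evaluate \eqref{psi} at the point of $\M$ with coordinate $u'$. This gives $R_\theta-\la a,R_\phi\ra\ge\frac12\|u'-u\|^2$ for $\|a\|\le\delta$, that is,
\[
R_\theta\ge\delta\|R_\phi\|+\tfrac12\|u'-u\|^2.
\]
Consequently, as $u,u'\to0$,
\[
R_{\|\phi\|^2/2}=\tfrac12\|\phi(u')-\phi(u)\|^2+\la\phi(u),R_\phi\ra=o(1)R_\theta.
\]
It follows that, uniformly on bounded sets as $u\to0$ and $t\searrow0$,
\[
\Delta_t^2\lambda(u,\nabla\lambda(u))+\sigma\|\cdot\|^2=(1+o(1))\big(\Delta_t^2\ell(u,\nabla\ell(u))+\sigma\|\cdot\|^2\big).
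\]
So the difference quotients of $\lambda$ and $\ell$ have the same lower and upper epi-limits along every sequence. The assertions about $\lambda$ now follow from Theorem~\ref{main}.

In the $\C^2$ case, $\lambda$ and $\ell$ are $\C^2$ and have the same Hessian at $0$. Up to a constant, $\lambda$ is the composition of $L(\cdot,\bar\mu)-\la\ov,\cdot\ra$ with the parametrization of $\M$, where $\nabla_xL(\ox,\bar\mu)=\ov$. Since $\ox$ is a critical point of the outer function, $\nabla^2\lambda(0)$ is the restriction of the form $\nabla_{xx}^2L(\ox,\bar\mu)$ to $\U$. Theorem~\ref{main} gives all the claims at $(\ox,\ov)$. They hold at nearby pairs of $\Gamma$ as well, because $f$ is prox-regular and $\M$ is a $\C^2$ active manifold at each of them.
\end{proof}

\section{Characterization of $\C^2$-Partial Smoothness}\label{s4}

This section determines what separates the conclusion of the theorem of Hang and Sarabi from its hypotheses. Let $d$ be the dimension of the span of $\dom\d^2f(\ox,\ov)$. Lemmas~\ref{dict}(b) and \ref{slide}(a) imply that this domain lies in $\U$. Therefore
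\begin{equation}\label{count}
m+d\le k+d\le n.
\end{equation}

\begin{Theorem}[existence of an active manifold]\label{converse}
For a function $f$ that is prox-regular at $\ox$ for $\ov$, the following are equivalent:
\begin{enumerate}
\item $f$ has a $\C^2$ active manifold at $(\ox,\ov)$;
\item $f$ is strictly twice epi-differentiable at all pairs of $\Gamma$ near $(\ox,\ov)$, and $m+d=n$;
\item $f$ is strictly twice epi-differentiable at all pairs of $\Gamma$ near $(\ox,\ov)$, and some identifiable set has $\Hm^{d+1}$-measure zero.
\end{enumerate}
If $m+d=n$ and $f$ is strictly twice epi-differentiable just at $\ox$ for $\ov$, then $f$ has a $\C^1$ active manifold for which $\phi$ and $\widehat f$ have Lipschitz continuous derivatives. In particular, $\ov\in\ri\widehat\sub f(\ox)$.
\end{Theorem}

\begin{proof}
Proposition~\ref{dim} and \eqref{count} show that (b) and (c) are equivalent. Corollary~\ref{C1} shows that (a) implies (b). We prove the last part of the theorem and the implication from (b) to (a) together. Note that under (b), $\nabla g$ is strictly differentiable at all points near $\op$, and hence is $\C^1$ there.

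Since $m+d=n$, we have $m=k$. By Lemma~\ref{dict}(c), the self-adjoint operator $\nabla^2g(\op)$ has range $\U$ and kernel $\V$. Hence the mapping
\[
\Theta(p)=\big(P_\U(\nabla g(p)-\ox),\,P_\V(p-\op)\big)\in\U\times\V
\]
has an invertible strict derivative at $\op$. By the inverse function theorem, it has a Lipschitz continuous local inverse, which is $\C^1$ under (b). This inverse has the form $\Theta^{-1}(u,a)=\op+a+b(u,a)$ with $b(u,a)\in\U$. Put $p_u=\Theta^{-1}(u,0)$, and define $\phi(u)\in\V$ by $\nabla g(p_u)=\ox+u+\phi(u)$.

By Lemma~\ref{disc}, $E(p_u)\to\V$ as $u\to0$. For small $u$, we can therefore write $E(p_u)=\{a+J(u)a\mid a\in\V\}$ with a linear operator $J(u):\V\to\U$ of norm at most $1$. Since $\nabla g$ is constant on $p_u+(E(p_u)\cap r\B)$, we get $\Theta(p_u+a+J(u)a)=(u,a)$ for all $(u,a)$ near $(0,0)$. For such $(u,a)$, this means that
\begin{equation}\label{affine}
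b(u,a)=b(u,0)+J(u)a,\qquad\nabla g(\Theta^{-1}(u,a))=\ox+u+\phi(u).
\end{equation}
In particular, $b(\cdot,0)$ and $J$ are Lipschitz continuous, and they are $\C^1$ under (b).

Let $\theta(u)=\psi_\op(u+\phi(u))$ and $\theta_a=\theta-\la a,\phi\ra$. Inequality \eqref{psi} at $p=\Theta^{-1}(u,a)$ gives
\[
\theta_a(u')\ge\theta_a(u)+\la b(u,a),u'-u\ra.
\]
Exchanging $u$ and $u'$ and using the continuity of $b$, we see that $\theta_a$ is differentiable with gradient $b(\cdot,a)$. As $a$ ranges over a neighborhood of $0$ in $\V$, \eqref{affine} yields
\[
\nabla\theta=b(\cdot,0),\qquad\nabla\phi^*=-J.
\]
So $\theta$ and $\phi$ have Lipschitz continuous derivatives, and they are $\C^2$ under (b).

Let $\M$ be the manifold of points $\ox+u+\phi(u)$. On $\M$, the function $f$ differs from $\theta(P_\U(\cdot-\ox))$ by a quadratic polynomial. This provides a function $\widehat f$ of the required class. By \eqref{affine}, the pairs of $\Gamma$ near $(\ox,\ov)$ are exactly those in \eqref{coord} with $(u,a)$ small. Thus $\M$ is an active manifold. Finally, the convex set $\widehat\sub f(\ox)$ agrees near $\ov$ with $\sub f(\ox)$ by \eqref{prox}, and hence with $\ov+\V$. So $\ov$ lies in its relative interior.
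\end{proof}

The closest earlier result is the constant rank characterization of Lewis and Liang \cite[Theorem~5.5]{LeL18}. There, $\M$ and $f|_\M$ are assumed to be $\C^2$ from the start, while the constant rank theorem by itself produces only a $\C^1$ manifold. In Theorem~\ref{converse}, the smoothness of both is a conclusion, and the last part requires strictness at a single pair. Combining their constant rank idea with our theorem gives a converse with no dimension condition.

\begin{Corollary}[generic partial smoothness]
If $f$ is strictly twice epi-differentiable at all pairs of $\Gamma$ near $(\ox,\ov)$, then it has a $\C^2$ active manifold at every pair in an open dense subset of a neighborhood of $(\ox,\ov)$ in $\Gamma$.
\end{Corollary}

\begin{proof}
The function $g$ is $\C^2$ near $\op$, so the rank of $\nabla^2g$ is locally constant on an open dense set. By the constant rank theorem, at each point $p$ of that set, $C(p)$ is locally a manifold of dimension $n-{\rm rank}\,\nabla^2g(p)$. Since $C(p)$ is convex, this is also the dimension of $\V(p)$. By Lemma~\ref{dict}(c), condition (b) of Theorem~\ref{converse} holds at the corresponding pair.
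\end{proof}

We next consider a partly smooth function and a subgradient that may lie on the relative boundary. Recall that the critical cone $K_f(\ox,\ov)$ consists of the directions $w$ in which the subderivative $\d f(\ox)(w)$ equals $\la\ov,w\ra$. For a subdifferentially regular function, it is $N_{\sub f(\ox)}(\ov)$; see \cite[Theorem~8.30]{rw}.

\begin{Proposition}[role of the relative interior condition]\label{boundary}
Let $f$ be $\C^2$-partly smooth at $\ox$ relative to $\M$, and prox-regular and subdifferentially continuous at $\ox$ for an arbitrary $\ov\in\sub f(\ox)$.
\begin{enumerate}
\item If $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$, then \eqref{HS} holds at $(\ox,\ov)$.
\item We have $\ov\in\ri\sub f(\ox)$ if and only if $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$ and $\dom\d^2f(\ox,\ov)=K_f(\ox,\ov)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
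Choose $v_j\in\ri\sub f(\ox)$ with $v_j\to\ov$, and put $p_j=v_j+\sigma\ox$. For large $j$, the parametrization \eqref{param} shows that $f$ is prox-regular and subdifferentially continuous at $\ox$ for $v_j$. By Corollary~\ref{C1}, formula \eqref{HS} holds at $(\ox,v_j)$ and $\nabla g$ is strictly differentiable at $p_j$. Under the hypothesis of (a), $\nabla g$ is strictly differentiable at $\op$, so $\nabla^2g(p_j)\to\nabla^2g(\op)$. Conjugation preserves epi-convergence of convex functions \cite[Theorem~11.34]{rw}. Hence Lemma~\ref{dict} gives $\d^2f(\ox,v_j)\xrightarrow{e}\d^2f(\ox,\ov)$. The multipliers in \eqref{HS} converge because $\nabla\Phi(\ox)^*$ is injective, and (a) follows.

The cone $N_{\sub f(\ox)}(\ov)$ equals $(\para\sub f(\ox))^\perp=T_\M(\ox)$ exactly when $\ov\in\ri\sub f(\ox)$. Together with (a) and Corollary~\ref{C1}, this proves (b).
\end{proof}

The two examples below show that each inequality in \eqref{count} can be strict for a function that is strictly twice epi-differentiable in a neighborhood. The first also shows that the domain condition in Proposition~\ref{boundary}(b) cannot be omitted.

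\begin{Example}[the relative interior condition is not necessary]\label{ex:ri}
The convex function $f(x)=|x|+\frac23|x|^{3/2}$ on $\R$ is $\C^2$-partly smooth at $0$ relative to $\{0\}$. Its conjugate $f^*(v)=\frac13\max\{|v|-1,0\}^3$ is $\C^2$, so $\gph\sub f$ is a $\C^1$ curve. By Lemma~\ref{dict}(c), $f$ is strictly twice epi-differentiable at every pair of $\gph\sub f$. This includes $(\ox,\ov)=(0,1)$, although $1\notin\ri\sub f(0)=(-1,1)$. At that pair, $m=k=d=0$.
\end{Example}

\begin{Example}[a drop in the face dimension]
Let $f(y,z)=\sqrt{y^4+z^2}$, a convex function on $\R^2$, and let $\ox=\ov=0$. Near the origin, $\gph\sub f$ consists of the pairs
\[
x=\Big(y,\frac{ay^2}{\sqrt{1-a^2}}\Big),\qquad v=\big(2y\sqrt{1-a^2},\,a\big),
\]
with $y$ and $a$ small. This is a smooth manifold, so $f$ is strictly twice epi-differentiable at all these pairs. We have $0\in\ri\sub f(0)$ and $k=d=1$. However, $m=0$, since $f$ is differentiable away from the origin. By Theorem~\ref{converse}, $f$ has no $\C^2$ active manifold at $(0,0)$, and so it is not $\C^2$-partly smooth at $0$.

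The function $|x_1^3x_2^2|$, proposed for the same purpose in \cite[Example~3.14]{HaS24}, satisfies condition (b) of Theorem~\ref{converse} with $m=0$ and $d=2$. This is consistent with the theorem, because that function is in fact $\C^2$, being the product of $|x_1|^3$ and $x_2^2$.
\end{Example}

\section{Second Subderivatives of Lower Semicontinuous Functions along Their Strata}\label{s5}

We finally drop prox-regularity as well. For a proper lsc function $f$ and an integer $0\le s\le n$, consider the stratum
\[
\Sigma_s=\{x\in\X\mid\sub_Pf(x)\ne\emptyset,\ \dim\sub_Pf(x)=n-s\}.
\]
For convex functions, such sets were covered by graphs of differences of convex functions by Zaj\'\i\v cek \cite{Zaj79}, and up to a null set by $\C^2$ manifolds by Alberti \cite{Alb94}. Step~2 of the proof below follows their construction. It uses the following Lusin property from \cite{Alb94}: on a bounded set, a finite convex function on $\R^s$ agrees with a $\C^2$ function outside a set of arbitrarily small measure.

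\begin{Theorem}[strict convergence along strata]\label{ae}
Let $f$ be proper and lsc. Then $\Sigma_s$ is the union of an $\Hm^s$-null set and countably many compact sets $K$, each with the following property. There are an $s$-dimensional $\C^2$ manifold $\M=\Phi^{-1}(0)$ containing $K$ and a $\C^2$ function $\widehat f$ equal to $f$ on $K$ such that, for every $x\in K$ and every $v\in\ri\sub_Pf(x)$, we have $\aff\sub_Pf(x)=\nabla\widehat f(x)+N_\M(x)$ and
\begin{equation}\label{aeconv}
\Delta_t^2f(x',v')\xrightarrow{e}\nabla_{xx}^2L(x,\mu)(\cdot,\cdot)+\delta_{T_\M(x)}
\end{equation}
as $t\searrow0$ and $(x',v')\to(x,v)$ with $x'\in K$ and $v'\in\sub_Pf(x')$. In particular, $f$ is twice epi-differentiable at $x$ for $v$, and \eqref{HS} holds.
\end{Theorem}

\begin{proof}
Identify $\X$ with $\R^n$. For a coordinate subspace $Z$ of dimension $n-s$, put $Y=Z^\perp$ and write points as $x=y+z$ with $y\in Y$ and $z\in Z$. For $s=0$, Lebesgue measure on $Y$ means counting measure.

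{\em Step 1: a countable family of compact sets.} Consider the countably many tuples $\tau=(U,c,\kappa,A)$, where $U$ is a closed ball with rational center and radius, $c$ and $\kappa$ are positive integers, and $A\subset Z$ consists of $n-s+1$ affinely independent rational points. Let $U'$ be the ball concentric with $U$ of twice its radius, and let $F_\tau=f+\frac c2\|\cdot\|^2$. Define $D_\tau$ as the set of $x\in U\cap\dom f$ such that, for each $a\in A$, some $b\in Y\cap\kappa\B$ satisfies
\begin{equation}\label{supp}
F_\tau(x')\ge F_\tau(x)+\la a+b,x'-x\ra\quad\text{for all }x'\in U'.
\end{equation}
This set is compact because $f$ is lsc. If $x\in D_\tau$, the convex set $P_Z\sub_Pf(x)$ has nonempty interior in $Z$.

Conversely, suppose that $P_Zv\in\inte P_Z\sub_Pf(x)$. Choose finitely many proximal subgradients at $x$ such that the convex hull of their projections has $P_Zv$ in its interior. They and their convex combinations satisfy the proximal inequality with one integer $c$ on one neighborhood of $x$. Hence there is a tuple $\tau$ with
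\begin{equation}\label{tau}
x\in D_\tau\quad\text{and}\quad P_Z(v+cx)\in\inte\conv A.
\end{equation}
It follows that the union of the sets $D_\tau$ over all $\tau$ and $Z$ is $\Sigma_0\cup\dots\cup\Sigma_s$. As this holds for each $s$, the strata are Borel sets. It suffices to treat $\Sigma=\Sigma_s\cap\bigcup_\tau D_\tau$ for one fixed $Z$. For every $x\in\Sigma$ and $v\in\ri\sub_Pf(x)$, we have $P_Zv\in\inte P_Z\sub_Pf(x)$, so some $\tau$ satisfies \eqref{tau}.

{\em Step 2: the manifolds.} Let $D_\tau\neq\emptyset$ and $a\in A$. Let $\omega_a$ be the supremum of the affine functions $y'\mapsto F_\tau(x)-\la a,z\ra+\la b,y'-y\ra$ over all $x=y+z\in D_\tau$ and all $b\in Y\cap\kappa\B$ satisfying \eqref{supp}. Then $\omega_a$ is a finite Lipschitz convex function on $Y$, and
\begin{equation}\label{minor}
F_\tau(y+z)\ge\omega_a(y)+\la a,z\ra\quad\text{on }U',\ \text{with equality on }D_\tau.
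\end{equation}
Since $A$ is affinely independent, these equalities express $z$ and $F_\tau(y+z)$ on $D_\tau$ as fixed linear combinations of the numbers $\omega_a(y)$, $a\in A$. In particular, $D_\tau$ lies on a Lipschitz graph over $Y$.

Apply the Lusin property to the functions $\omega_a$, and use the inner regularity of Lebesgue measure. We find that $\Sigma$ is, up to an $\Hm^s$-null set, a countable union of compact sets $K_0$, on each of which
\[
z=\phi(y),\qquad f(y+z)=\chi(y)
\]
for some $\C^2$ mappings $\phi:Y\to Z$ and $\chi:Y\to\R$. Fix such a set $K_0$, and put $\Phi(y+z)=z-\phi(y)$ and $\widehat f(y+z)=\chi(y)$.

{\em Step 3: the sets $K$.} Let $Y_0=P_YK_0$ and $Y_\tau=P_Y(K_0\cap D_\tau)$. Fix $\eta>0$ and enumerate the tuples. For the $i$th tuple $\tau$, choose a compact subset of $Y_\tau$ and a compact subset of $Y_0\setminus Y_\tau$ whose union misses a part of $Y_0$ of measure less than $2^{-i}\eta$. By the Lebesgue density theorem and Egorov's theorem, we can arrange that the proportion of $\B_t(y)\cap Y$ occupied by $Y_\tau$ tends to $1$ as $t\searrow0$, uniformly for $y$ in the first subset.

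Let $Y'$ be the intersection of these unions over all $i\ge1$, and let $K$ be the part of $K_0$ above $Y'$. Then $Y_0\setminus Y'$ has measure less than $\eta$. So the sets $K$ obtained for $\eta=1,\frac12,\frac13,\dots$ cover $K_0$ up to an $\Hm^s$-null set. For every $\tau$, the set $Y'\cap Y_\tau$ is relatively open in $Y'$. Together with the uniform density, this shows that if $y_j\to y\in Y_\tau$ within $Y'$ and $t_j\searrow0$, then
\begin{equation}\label{dense}
y_j\in Y_\tau\ \text{for large }j,\qquad(Y_\tau-y_j)/t_j\to Y.
\end{equation}

{\em Step 4: first-order terms.} For $v\in\X$, put $\Lambda_v(y')=\chi(y')-\la v,y'+\phi(y')\ra$. If $x=y+z\in K$ and $v\in\sub_Pf(x)$, then $\Lambda_v(y')\ge\Lambda_v(y)-O(\|y'-y\|^2)$ for $y'\in Y_0$. By \eqref{dense}, this forces
\begin{equation}\label{crit}
\nabla\Lambda_v(y)=0.
\end{equation}
Equivalently, $\nabla_xL(x,\mu)=v$ with $\mu=P_Zv$. Thus $\sub_Pf(x)\subset\nabla\widehat f(x)+N_\M(x)$, and comparing dimensions gives the formula for the affine hull. Note also that $\nabla^2_{xx}L(x,\mu)(w,w)=\nabla^2\Lambda_v(y)(P_Yw,P_Yw)$.

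{\em Step 5: epi-convergence.} Let $x=y+z\in K$ and $v\in\ri\sub_Pf(x)$, and choose $\tau$ as in \eqref{tau}. Take $t_j\searrow0$, points $x_j=y_j+z_j\to x$ in $K$, and $v_j\to v$ with $v_j\in\sub_Pf(x_j)$.

Let $w\in T_\M(x)$. By \eqref{dense}, there are $y_j'\in Y_\tau$ with $(y_j'-y_j)/t_j\to P_Yw$. Then $w_j=(y_j'+\phi(y_j')-x_j)/t_j$ tends to $w$, and \eqref{crit} at $(x_j,v_j)$ gives
\[
\Delta_{t_j}^2f(x_j,v_j)(w_j)=2t_j^{-2}\big(\Lambda_{v_j}(y_j')-\Lambda_{v_j}(y_j)\big)\to\nabla^2_{xx}L(x,\mu)(w,w).
\]
This is the upper estimate in \eqref{aeconv}.

For the lower estimate, fix $a\in A$. On $Y_\tau$, the function $\omega_a$ agrees with the $\C^2$ function $H_a(y')=\chi(y')+\frac c2\|y'+\phi(y')\|^2-\la a,\phi(y')\ra$. Consider the convex functions
\[
q_j(h)=t_j^{-2}\big(\omega_a(y_j+t_jh)-H_a(y_j)-t_j\la\nabla H_a(y_j),h\ra\big),\qquad h\in Y.
\]
They vanish at $0$ for large $j$. Also, $q_j(h_j)\to\frac12\nabla^2H_a(y)(h,h)$ whenever $h_j\to h$ with $y_j+t_jh_j\in Y_\tau$, and by \eqref{dense} every $h$ admits such a sequence. Applying this to the vertices of large simplices shows that the functions $q_j$ are eventually bounded above on each ball, by a bound independent of $j$. Being convex and zero at $0$, they are then equi-Lipschitz on each ball. Therefore they converge to $\frac12\nabla^2H_a(y)(\cdot,\cdot)$ uniformly on bounded sets.

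Now let $w_j\to w$ be arbitrary. Write $x_j'=x_j+t_jw_j=y_j'+z_j'$ and $\zeta_j=\Phi(x_j')$. By the preceding paragraph, $\omega_a(y_j')=H_a(y_j')+o(t_j^2)$ for each $a\in A$. Inserting this into \eqref{minor} yields
\[
f(x_j')-\la v_j,x_j'\ra\ge\Lambda_{v_j}(y_j')+\max_{a\in A}\la a-a_j,\zeta_j\ra+o(t_j^2),
\]
where $a_j=P_Zv_j+\frac c2(z_j'+\phi(y_j'))$. Since $a_j\to P_Z(v+cx)\in\inte\conv A$, the maximum is at least $\delta\|\zeta_j\|$ for some $\delta>0$ and all large $j$. Using \eqref{crit} at $(x_j,v_j)$ once more, we obtain
\[
\Delta_{t_j}^2f(x_j,v_j)(w_j)\ge\nabla^2_{xx}L(x,\mu)(w,w)+2\delta\,t_j^{-2}\|\zeta_j\|+o(1).
\]
Finally, $\zeta_j/t_j\to\nabla\Phi(x)w$, so the right-hand side tends to $\infty$ if $w\notin T_\M(x)$. This is the lower estimate in \eqref{aeconv}.
\end{proof}

For $s=n$ and convex $f$, Theorem~\ref{ae} is a form of Alexandrov's theorem. The closest results for the other strata concern closed sets. Menne and Santilli \cite{MeS19} proved that their strata are rectifiable of class $\C^2$. Santilli \cite[Theorem~1.3]{San20} identified the second fundamental form of a closed set with that of such a rectifiable subset for almost every normal. Theorem~\ref{ae} covers every relative interior subgradient with a single exceptional set of points $x$, and it allows the base pair to move.

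\begin{Remark}
None of the three restrictions in Theorem~\ref{ae} can be removed, even for convex functions on $\R$. The null set is needed for $f(x)=\max\{x,0\}^2$ at $0$. The relative interior is needed for $f(x)=|x|$, since $\d^2f(0,1)=\delta_{[0,\infty)}$. To see the need for the condition $x'\in K$, let $f'$ be a primitive of the characteristic function of a measurable set that meets every interval in a set of positive but not full measure. Then $f'$ is nowhere strictly differentiable, and $f$ is nowhere strictly twice epi-differentiable. Theorem~\ref{main} describes when the unrestricted limit exists for a prox-regular function.
\end{Remark}

\end{document}
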